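# A short proof of the one-shot quantum joint typicality lemma, with a corrected general case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sen's quantum joint typicality lemma perturbs a multipartite state so that a single POVM element distinguishes it from every product of its marginals, nearly as well as the separately optimal tests. The original proof uses union bounds for tilted subspaces and a long analysis of partial traces.

We give a short proof of the intersection case, for any $c$ classical and $k$ quantum registers. The tests are interpolated by one linear map, found by inclusion–exclusion, and their intersection is the projector onto its row space. The doubly exponential constant falls to $2^{O(k(c+k))}$, and the residual error no longer depends on the dimension. Unions follow from one operator inequality.

The general case involves $t$ copies of the classical registers, and we show that it is false as printed. We prove the printed bounds for the negative hypotheses of any one prescribed copy. We prove them for all copies at once with an extra factor of at most $t^2$ in the rejection probability, under a restriction on the auxiliary states that is vacuous for $k=1$. A factor of order $t$ is unavoidable, and the restriction cannot simply be dropped.

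## 1 Introduction

A receiver in a network usually has several kinds of wrong message to rule out, with a separate hypothesis test for each. A simultaneous decoder has to merge these tests into one. Sen [1] showed how to do so in the one-shot quantum setting, and derived inner bounds for several channels [1, 2]. This paper gives a short, self-contained proof of his lemma.

### 1.1 Unions and intersections in the classical and quantum settings

A classical test is a function with values in $[0,1]$. The pointwise minimum of several tests accepts each negative hypothesis no more often than the test designed for it. It rejects the positive hypothesis with at most the sum of the individual rejection probabilities. The pointwise maximum serves as a union.

Non-commuting POVM elements have no such minimum. Sen's remedy is to give every register a random classical label and to *tilt* the state slightly, in directions that depend on the labels. Passing to a product of marginals destroys some of the correlations between tilts and labels. Different negative hypotheses thereby acquire different tilts, and a measurement can treat them differently.

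### 1.2 Intersection by interpolation

Suppose that two negative hypotheses, with tests $P_1,P_2$, come tensored with the ancilla vectors $u_j=|0\rangle+\theta|j\rangle$, $j=1,2$. The linear map
$$M=\mathbb 1\otimes\langle0|-\theta^{-1}\sum_{j}(\mathbb 1-P_j)\otimes\langle j|$$
satisfies $M(h\otimes u_j)=P_jh$. Let $\Pi$ project onto $(\ker M)^\perp$. Since $MM^\dagger\ge\mathbb 1$, we have $\Pi\le M^\dagger M$, so $\Pi$ does as well as $P_j$ on the $j$th hypothesis. If both tests accept $h$ with high enough probability, then $M^\dagger h$ is close to $h\otimes|0\rangle$, so $\Pi$ nearly accepts that vector.

Three steps turn this example into a proof.

1. We tilt each quantum register with an ancilla of its own. For fixed labels the ancillas are in a product state, so partial traces are immediate.
2. We compress the ancillas onto the directions that agree with the visible labels. Each negative hypothesis then leaves one fixed vector, except when a random label matches by accident.
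3. We solve for $M$ on these vectors by inclusion–exclusion.

For purely quantum states the outcome is as follows (Corollary 1). It implies the statement in the introduction of [1].

> *Let $\rho$ be a state on $A_1\cdots A_k$, with each $A_a\cong\mathcal H$, and let $0<\epsilon<1$. One can extend each $A_a$ to $A'_a$ by an ancilla of dimension at most $(3|\mathcal H|^{3k}(1-\epsilon)^{-2})^{k+1}$, and find an ancilla state $\nu$ independent of $\rho$, a state $\rho'$ and a POVM element $\Pi'$, such that:*
>
> 1. $\|\rho'-\rho\otimes\nu\|_1\le2\epsilon^{1/(4k)}$;
> 2. $\operatorname{Tr}[\Pi'\rho']\ge1-2^{4k^2}\epsilon^{1/2}-\frac52\epsilon^{1/(4k)}$;
> 3. $\operatorname{Tr}[\Pi'(\rho'^{A'_S}\otimes\rho'^{A'_{\bar S}})]\le2^{-D_H^\epsilon(\rho\|\rho^{A_S}\otimes\rho^{A_{\bar S}})}$ *whenever $\emptyset\ne S\subsetneq[k]$.*

The full intersection case [1, Lemma 1] follows from our Lemma 1. The general case [1, Theorem 1] is the one place where we do not prove exactly what is printed, because the printed statement has counterexamples. Corollary 2 gives the union of intersections that is actually constructed in [1], with no loss in the number of copies. Theorem 1 gives the printed inequality, with the corrections described in the abstract.

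### 1.3 Related work

The need for a quantum simultaneous decoder was identified by Fawzi *et al.* [3]. Random labels, tilting, and the enlarged spaces used below are all due to Sen [1]. His ancilla is entangled across the quantum registers. This leads to Schmidt decompositions over the blocks that cross a cut, and to operator norm estimates for two families of remainders. His test requires a Naimark dilation, an inductive bound for spans tilted by a triangular matrix, and the non-commutative union bound. Our proof needs none of these steps. The two tests are nevertheless related: for projectors $P_j$, the kernel of $M$ contains the tilted span of the rejected subspaces.

The closest later work is Wilde's elementary treatment of simultaneous decoding [4]. He attaches a weak label to each sender's message and applies a projection that depends on the candidate messages. He then bounds the span of the rejected subspaces through a Gram matrix, and also avoids doubly exponential constants. Thus separate ancillas and compression, our first two steps, already appear there. His result is a packing theorem with deterministic labels, and he notes that other uses of Sen's lemma can require further estimates. What we add is the interpolation in place of any estimate on spans, the treatment of random labels and products of marginals on several quantum registers, and the general case.

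Other unions of quantum tests appear in Harrow, Lin and Montanaro [5], who work with the average of the tests, and in Anshu, Jain and Warsi [6]. Our remaining tools are standard: Möbius inversion [7], the projector onto the graph of an operator (see [8]), and the fact that matrix inversion reverses order.

### 1.4 Organisation of the paper

Section 2 fixes notation. Section 3 proves three short operator statements. Section 4 proves the joint typicality lemma, first in the intersection case and then in general, and Section 5 concludes. Appendix A proves a counting estimate needed only for the general case. Appendix B contains the counterexamples.

## 2 Preliminaries

Hilbert spaces are finite dimensional and logarithms are binary. A POVM element is an operator $0\le P\le\mathbb 1$. An operator is *classical* on a register if it is block diagonal in that register's computational basis. We omit tensor factors equal to the identity. The acceptance probabilities of two states differ by at most half the trace norm of their difference. For pure states this half equals $\sqrt{1-|\langle\phi|\psi\rangle|^2}$.

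**Definition 1** ([9]). For states $\rho,\sigma$ and $0\le\epsilon\le1$,
$$2^{-D_H^\epsilon(\rho\|\sigma)}:=\min\{\operatorname{Tr}[P\sigma]:0\le P\le\mathbb 1,\ \operatorname{Tr}[P\rho]\ge1-\epsilon\}.$$

If both states are classical on a register, we take the optimal $P$ to be so too, by deleting its off-diagonal blocks.

Fix $c\ge0$ and $k\ge1$. Let $V$ be the disjoint union of $[c]$ and $[k]$, which index the classical and the quantum registers, and let $n:=c+k$.

**Definition 2.** A *pseudosubpartition* $\pi$ is a non-empty collection of subsets of $V$, called blocks, whose intersections with $[k]$ are non-empty and pairwise disjoint. A *pattern* is a tuple $r=(r_a)_{a\in[k]}$ of subsets of $V$ in which each $r_a$ is empty or contains $a$.

We write $r'\le r$ if $r'_a\subseteq r_a$ for all $a$. The pattern with all entries empty is $0$, and $|r|$ counts the non-empty entries of $r$. There are at most $2^{nk}$ patterns.

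We identify $\pi$ with the pattern whose entry $\pi_a$ is the block containing $a$, or $\emptyset$ if there is none. Put $T=T(\pi):=\{a\in[k]:\pi_a=\emptyset\}$. A pattern is *purely quantum* if none of its entries meets $[c]$.

**Fact 1** (Inclusion–exclusion). *There are numbers $\mu(r',r)\in\{0,\pm1\}$ such that, for $r'\le r''$, the sum $\sum_{r:\,r'\le r\le r''}\mu(r',r)$ is $1$ if $r'=r''$ and $0$ otherwise.*

**Proof:** For sets $R'\subseteq R$ let $\mu_1(R',R):=(-1)^{|R\setminus R'|}$, except that $\mu_1(\emptyset,R):=0$ when $|R|\ge2$. Put $\mu(r',r):=\prod_a\mu_1(r'_a,r_a)$. The sum factorises over $a$, and the $a$th factor is $1$ if $r'_a=r''_a$. If $\emptyset\ne r'_a\ne r''_a$, the factor is an alternating sum over the subsets of $r''_a\setminus r'_a$, and vanishes. If $\emptyset=r'_a\ne r''_a$, only $\emptyset$ and $\{a\}$ contribute, and they cancel. $\square$

## 3 Interpolation and union of POVM elements

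We first turn a linear map into a test.

**Proposition 1.** *Let $G$ have an orthonormal basis $\{|r\rangle\}$ containing $|0\rangle$. Let $M_r$ be operators on $\mathcal K$ with $M_0=\mathbb 1$, and put $M:=\sum_rM_r\otimes\langle r|$. The projector $\Pi:=M^\dagger(MM^\dagger)^{-1}M$ on $\mathcal K\otimes G$ has the following properties, for every state $\tau$ on $\mathcal K$.*

1. $\operatorname{Tr}[\Pi(\tau\otimes|0\rangle\langle0|)]\ge1-\sum_{r\ne0}\operatorname{Tr}[M_rM_r^\dagger\tau]$.
2. *Suppose that $u\in G$ and a POVM element $P$ satisfy $M(h\otimes u)=Ph$ for all $h$. Then for every random vector $w\in G$,*
$$\sqrt{\mathbf E\operatorname{Tr}[\Pi(\tau\otimes ww^\dagger)]}\le\sqrt{\operatorname{Tr}[P\tau]}+\sqrt{\mathbf E\|w-u\|^2}.$$

**Proof:** We have $MM^\dagger=\mathbb 1+Z$ with $Z:=\sum_{r\ne0}M_rM_r^\dagger\ge0$. Hence $\langle0|\Pi|0\rangle=(\mathbb 1+Z)^{-1}\ge\mathbb 1-Z$, which is Claim 1.

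Also $\Pi\le M^\dagger M$, so $\operatorname{Tr}[\Pi(\tau\otimes uu^\dagger)]\le\operatorname{Tr}[P\tau P]\le\operatorname{Tr}[P\tau]$. The function $v\mapsto\sqrt{\operatorname{Tr}[\Pi(\tau\otimes vv^\dagger)]}$ is a seminorm bounded by $\|v\|$. Claim 2 follows by the triangle inequality in mean square. $\square$

Next we find a map with prescribed values.

**Proposition 2.** *Let $0<\theta\le1$, and let $P_\pi$ be a POVM element on $\mathcal K$ for each pseudosubpartition $\pi$. There are operators $M_r$, indexed by patterns, such that*
$$M_0=\mathbb 1,\qquad\sum_{r\le\pi}\theta^{|r|}M_r=P_\pi,\qquad\sum_{r\ne0}M_rM_r^\dagger\le4^{nk}\theta^{-2k}\sum_\pi(\mathbb 1-P_\pi).$$
*Each $M_r$ is a fixed linear combination of $\mathbb 1$ and the $P_\pi$ with $\pi\le r$.*

**Proof:** Let $E_r:=\mathbb 1-P_r$ if $r$ is a pseudosubpartition, and $E_r:=0$ otherwise. Put $D_r:=\sum_{r'\le r}\mu(r',r)E_{r'}$. Then $D_0=0$, and $\sum_{r\le\pi}D_r=E_\pi$ by Fact 1. So the equalities hold with $M_0:=\mathbb 1$ and $M_r:=-\theta^{-|r|}D_r$ for $r\ne0$.

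By Cauchy–Schwarz, $\|D_rh\|^2\le2^{nk}\sum_\pi\|E_\pi h\|^2$ for all $h$. As $D_r$ is Hermitian and $E_\pi^2\le E_\pi$, this gives $D_rD_r^\dagger\le2^{nk}\sum_\pi E_\pi$. Now sum over $r$, using $|r|\le k$. $\square$

The union needs no ancilla.

**Proposition 3.** *For POVM elements $\Pi_1,\dots,\Pi_t$ and $0<\alpha<1$, there is a POVM element $\hat\Pi$, a function of $\Sigma:=\sum_j\Pi_j$, such that*
$$(1-\alpha)\Pi_j\le\hat\Pi\le\frac{1-\alpha}{\alpha}\,\Sigma\qquad\text{for all }j.$$

**Proof:** Let $\lambda:=\alpha/(1-\alpha)$ and $\hat\Pi:=\Sigma(\Sigma+\lambda)^{-1}=\mathbb 1-\lambda(\Sigma+\lambda)^{-1}$. This is a POVM element and is at most $\Sigma/\lambda$. Since inversion reverses order, $\hat\Pi\ge\Pi_j(\Pi_j+\lambda)^{-1}\ge\Pi_j/(1+\lambda)$. $\square$

**Remark:** The constants in Proposition 3 are those of the tilted span [1, Proposition 2]. All three constructions preserve the property of being classical on a register.

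## 4 The one-shot classical quantum joint typicality lemma

We begin with the setting of [1]. Let $\mathcal X$ and $\mathcal L$ be finite sets, with $L:=|\mathcal L|$, and let $A_a\cong\mathcal H$ for $a\in[k]$. The data are:

- a distribution $p$ on $\mathcal X^c$, and states $\rho_x$ on $A_{[k]}$ for $x\in\mathcal X^c$;
- for each $S\subseteq V$ that meets $[k]$, a distribution $p_{[c]\setminus S}$ on $\mathcal X^{[c]\setminus S}$;
- for each $\pi$, a distribution $q_\pi$ on $\mathcal X^c$, and states $\sigma_{x,\pi}$ on $A_T$.

As in Sen's construction, the data are fixed before the POVM element is chosen.

A *labelling* is an element $\ell\in\mathcal L^V$, and $\mathbf E_\ell$ denotes the uniform average. Let $F_a$ have the orthonormal basis consisting of $|0\rangle$ and the vectors $|R,y\rangle$, for $a\in R\subseteq V$ and $y\in\mathcal L^R$. We read $|\emptyset,\cdot\rangle$ as $|0\rangle$. Put
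$$A''_a:=A_a\otimes F_a,\qquad F:=\bigotimes_aF_a,\qquad\nu:=\mathbf E_\ell|\ell\rangle\langle\ell|\otimes|0\rangle\langle0|^F.$$
The spaces in [1] are these, tensored with factors $\mathbb C^2$ and, in the general case, $\mathbb C^{t+1}$. To restore those factors, tensor our states with $|0\rangle\langle0|$ and our POVM elements with $\mathbb 1$.

Given $x$, $\ell$ and a block $S$, let $x^S$ and $\ell^S$ be the independent random tuples obtained by redrawing the coordinates outside $S$. Symbols are redrawn from $p_{[c]\setminus S}$, and labels uniformly. For any family of states $\rho'_{x,\ell}$ on $A''_{[k]}$, define the products of marginals
$$\rho_{x,\pi}:=\Big(\bigotimes_{S\in\pi}\mathbf E\operatorname{Tr}_{A_{[k]\setminus S}}\rho_{x^S}\Big)\otimes\sigma_{x,\pi},$$
$$\rho'_{x,\ell,\pi}:=\Big(\bigotimes_{S\in\pi}\mathbf E\operatorname{Tr}_{A''_{[k]\setminus S}}\rho'_{x^S,\ell^S}\Big)\otimes\sigma_{x,\pi}\otimes|0\rangle\langle0|^{F_T}.$$
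The positive and negative hypotheses, before and after perturbation, are
$$\begin{aligned}
\rho&:=\sum_xp(x)|x\rangle\langle x|\otimes\rho_x,&\rho'&:=\mathbf E_\ell\sum_xp(x)|x,\ell\rangle\langle x,\ell|\otimes\rho'_{x,\ell},\\
\rho_\pi&:=\sum_xq_\pi(x)|x\rangle\langle x|\otimes\rho_{x,\pi},&\rho'_\pi&:=\mathbf E_\ell\sum_xq_\pi(x)|x,\ell\rangle\langle x,\ell|\otimes\rho'_{x,\ell,\pi}.
\end{aligned}$$
Throughout, $0<\delta\le1$ and $W:=(k8^n/\delta^2)^k$.

**Lemma 1** (Intersection case). *Let $0\le\epsilon_\pi\le1$ for each $\pi$. There are states $\rho'_{x,\ell}$ and a POVM element $\Pi'$ such that:*

1. *$\Pi'$, like $\rho'$, is classical on $x$ and $\ell$;*
2. $\|\rho'-\rho\otimes\nu\|_1\le2\delta$;
3. $\operatorname{Tr}[\Pi'\rho']\ge1-W\sum_\pi\epsilon_\pi-\frac52\delta$;
4. $\operatorname{Tr}[\Pi'\rho'_\pi]\le\max\{2^{-D_H^{\epsilon_\pi}(\rho\|\rho_\pi)},\,1/L\}$ *for every $\pi$.*

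**Proof:** *The state.* Let $\theta:=\delta/\sqrt{k2^n}$ and
$$f_a(\ell):=|0\rangle+\theta\sum_{R:\,a\in R\subseteq V}|R,\ell_R\rangle\in F_a.$$
With $|r,\ell\rangle:=\bigotimes_a|r_a,\ell_{r_a}\rangle$, we have $\bigotimes_af_a(\ell)=\sum_r\theta^{|r|}|r,\ell\rangle$. Let $\phi_\ell$ be the pure state along this vector, and set
$$\rho'_{x,\ell}:=\rho_x\otimes\phi_\ell.$$
The total tilt $s\ge0$ is given by
$$s^2:=\sum_{r\ne0}\theta^{2|r|}=\Big(1+\frac{\delta^2}{2k}\Big)^k-1\le(\sqrt e-1)\delta^2.$$
Therefore
$$\tfrac12\big\|\phi_\ell-|0\rangle\langle0|\big\|_1=\frac{s}{\sqrt{1+s^2}}\le s\le\tfrac56\delta,\tag{1}$$
which proves Claim 2.

*The marginals.* Fix $\ell$ and $\pi$, and draw $\ell^S$ independently for the blocks $S\in\pi$. Consider the random vector
$$g_{\ell,\pi}:=\bigotimes_{a\notin T}f_a(\ell^{\pi_a})\otimes|0\rangle^{F_T}.$$
The state $\phi_\ell$ is a product over $a$ and does not depend on $x$. Since $\|g_{\ell,\pi}\|\ge1$, it follows that
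$$\rho'_{x,\ell,\pi}=\rho_{x,\pi}\otimes\mathbf E\frac{g_{\ell,\pi}g_{\ell,\pi}^\dagger}{\|g_{\ell,\pi}\|^2}\le\rho_{x,\pi}\otimes\mathbf E\,g_{\ell,\pi}g_{\ell,\pi}^\dagger.\tag{2}$$

Let $G$ have an orthonormal basis indexed by patterns, and put
$$C_\ell:=\sum_r|r\rangle\langle r,\ell|,\qquad u_\pi:=\sum_{r\le\pi}\theta^{|r|}|r\rangle.$$
The map $C_\ell:F\to G$ is a contraction with $C_\ell|0\rangle=|0\rangle$.

The coefficient of $|r\rangle$ in $C_\ell g_{\ell,\pi}$ is $\theta^{|r|}$ or $0$. If $r\le\pi$ it is $\theta^{|r|}$, because no label involved was redrawn. Otherwise, choose $a$ and $v\in r_a\setminus\pi_a$. A non-zero coefficient requires $a\notin T$ and $\ell^{\pi_a}_v=\ell_v$, which has probability at most $1/L$. Hence
$$\mathbf E\|C_\ell g_{\ell,\pi}-u_\pi\|^2\le s^2/L.\tag{3}$$

*The POVM element.* Let $P_\pi$ be optimal for $D_H^{\epsilon_\pi}(\rho\|\rho_\pi)$ and classical on $x$. Proposition 2 gives a map $M=\sum_rM_r\otimes\langle r|$ with $M(h\otimes u_\pi)=P_\pi h$, and its constant $4^{nk}\theta^{-2k}$ equals $W$. Let $\Pi$ be the projector of Proposition 1, and set
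$$\Pi':=(1+s)^{-2}\sum_\ell|\ell\rangle\langle\ell|\otimes C_\ell^\dagger\,\Pi\,C_\ell.\tag{4}$$
This is a POVM element satisfying Claim 1.

*The bounds.* By Propositions 1 and 2, $C_\ell^\dagger\Pi C_\ell$ accepts $\rho\otimes|0\rangle\langle0|$ with probability at least $1-W\sum_\pi\epsilon_\pi$. Replacing $|0\rangle\langle0|$ by $\phi_\ell$ costs at most $s$, by (1). The factor $(1+s)^{-2}\ge1-2s$ costs at most $2s$. As $3s\le\frac52\delta$, Claim 3 follows.

Finally, (2), (3) and Claim 2 of Proposition 1 give
$$\operatorname{Tr}[\Pi'\rho'_\pi]\le\left(\frac{\sqrt{\operatorname{Tr}[P_\pi\rho_\pi]}+s\sqrt{1/L}}{1+s}\right)^2\le\max\{\operatorname{Tr}[P_\pi\rho_\pi],\,1/L\},$$
since the fraction is a weighted average. This is Claim 4. $\square$

**Remark:** In [1, Lemma 1], both $2\delta$ and $\frac52\delta$ are replaced by $2^{n/2+1}\delta$, the constant $W$ by $\delta^{-2k}2^{2^{ck+4}(k+1)^k}$, and $1/L$ by
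$$\gamma:=3(2|\mathcal H|)^k/\sqrt L.$$
Each of our bounds is at least as strong. For $W$ this is because
$$\log\big((k8^n)^k\big)\le4k^2+3ck\le16(1+ck)k^2\le2^{ck+4}(k+1)^k.$$

When there is no classical register, a large label alphabet removes the term $1/L$ for bipartitions.

**Corollary 1.** *The statement displayed in Section 1.2 holds.*

**Proof:** We first bound $D_H^\epsilon$, shortening the argument of [1, Proposition 1]. Purify $\rho$, and take a Schmidt decomposition $\sum_b\sqrt{\lambda_b}\,e_b\otimes e'_b$ between $A_S$ and the rest. It has $d\le|\mathcal H|^k$ terms. Let $P$ be a POVM element with $\operatorname{Tr}[P\rho]\ge1-\epsilon$, and put $z_b:=\|P^{1/2}(e_b\otimes e'_b)\|\le1$. The triangle inequality gives $\sum_b\sqrt{\lambda_b}z_b\ge\sqrt{1-\epsilon}$. By convexity,
$$\operatorname{Tr}[P(\rho^{A_S}\otimes\rho^{A_{\bar S}})]\ge\sum_b\lambda_b^2z_b^2\ge\sum_b(\sqrt{\lambda_b}z_b)^4\ge(1-\epsilon)^2/d^3.$$

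Apply Lemma 1 with $c=0$, $\delta=\epsilon^{1/(4k)}$ and $L=\lceil|\mathcal H|^{3k}(1-\epsilon)^{-2}\rceil$. Take $\epsilon_\pi=\epsilon$ for bipartitions and $\epsilon_\pi=0$ otherwise. Let $A'_a$ consist of $A''_a$ and its label.

For $\pi=\{S,\bar S\}$, the state $\rho'_\pi$ is the product of the two marginals of $\rho'$, and the maximum in Claim 4 is attained by its first term. Also $W\sum_\pi\epsilon_\pi\le(2k8^k)^k\epsilon^{1/2}\le2^{4k^2}\epsilon^{1/2}$. Each ancilla has dimension $L(1+L(1+L)^{k-1})\le(1+L)^{k+1}$, which is within the stated bound. $\square$

We turn to unions of intersections. There are now $t$ copies of the classical registers, holding $\mathbf x=(x(1),\dots,x(t))$, and a uniform labelling $\boldsymbol\ell$ of all $ct+k$ registers. Let $\ell(i)\in\mathcal L^V$ consist of the labels of copy $i$ and of the quantum registers. The state $\nu$ now includes all the labels.

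For $i\in[t]$, let $p_i$ and $q_{i,\pi}$ be distributions of $\mathbf x$, where $x(i)$ has distribution $p$ under $p_i$. Put
$$\rho(i):=\sum_{\mathbf x}p_i(\mathbf x)|\mathbf x\rangle\langle\mathbf x|\otimes\rho_{x(i)},\qquad\rho_{i,\pi}:=\sum_{\mathbf x}q_{i,\pi}(\mathbf x)|\mathbf x\rangle\langle\mathbf x|\otimes\rho_{x(i),\pi}.$$
Define $\rho'(i)$ and $\rho'_{i,\pi}$ likewise, adjoining $\boldsymbol\ell$ and using $\rho'_{x(i),\ell(i)}$ and $\rho'_{x(i),\ell(i),\pi}$. Fix $0<\alpha<1$.

**Corollary 2** (Union of intersections). *Let $\Pi'(j)$ be the POVM element of Lemma 1, acting on copy $j$ and the quantum registers. There is a POVM element $\hat\Pi$, classical on $\mathbf x$ and $\boldsymbol\ell$, such that for every $i\in[t]$ and every state $\xi$,*
$$\operatorname{Tr}[\hat\Pi\rho'(i)]\ge1-W\sum_\pi\epsilon_\pi-\tfrac52\delta-\alpha,\qquad\operatorname{Tr}[\hat\Pi\xi]\le\frac{1-\alpha}\alpha\sum_{j=1}^t\operatorname{Tr}[\Pi'(j)\xi].$$

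**Proof:** Apply Proposition 3, noting that $\operatorname{Tr}[\Pi'(i)\rho'(i)]=\operatorname{Tr}[\Pi'\rho']$. $\square$

The proof of [1, Theorem 1] constructs such a union. The statement there goes further, and bounds the $j$th summand for $\xi=\rho'_{i,\pi}$ in terms of $D_H(\rho(j)\|\rho_{i,\pi})$. When $i\ne j$, however, $\Pi'(j)$ was not built from a test for this pair of states. To obtain that bound we have to intersect over $i$ as well.

**Theorem 1** (General case). *Let $0\le\epsilon_{j,\pi}\le1$, and let $I\subseteq[t]$ have $m\ge1$ elements. If $m>1$, assume that $\sigma_{x,\pi}$ is independent of $x$ for every purely quantum $\pi$. Put $\kappa:=m$ if, for each purely quantum $\pi$, the distributions $q_{i,\pi}$ with $i\in I$ coincide. Otherwise put $\kappa:=m^2$.*

*Then, with the states $\rho'_{x,\ell}$ constructed in Lemma 1, there is a POVM element $\hat\Pi$ such that:*

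1. *$\hat\Pi$ is classical on $\mathbf x$ and $\boldsymbol\ell$;*
2. $\|\rho'(j)-\rho(j)\otimes\nu\|_1\le2\delta$ *for all $j\in[t]$;*
3. $\operatorname{Tr}[\hat\Pi\rho'(j)]\ge1-\kappa W\sum_\pi\epsilon_{j,\pi}-\frac52\delta-\alpha$ *for all $j\in[t]$;*
4. *for all $i\in I$ and all $\pi$,*
$$\operatorname{Tr}[\hat\Pi\rho'_{i,\pi}]\le\frac{1-\alpha}\alpha\sum_{j=1}^t\max\Big\{2^{-D_H^{\epsilon_{j,\pi}}(\rho(j)\|\rho_{i,\pi})},\,\frac{2m-1}L\Big\}.$$

**Proof:** Claim 2 follows from (1). Fix $j$. For $i\in I$, let $P_{i,\pi}$ be optimal for $D_H^{\epsilon_{j,\pi}}(\rho(j)\|\rho_{i,\pi})$ and classical on $\mathbf x$.

We first arrange that $P_{i,\pi}$ is independent of $i$ when $\pi$ is purely quantum. There is nothing to do if $m=1$. Otherwise the assumption makes $\rho_{x,\pi}$ a state $\zeta_\pi$ independent of $x$. If the $q_{i,\pi}$ coincide, so do the $\rho_{i,\pi}$, and we use the same test for all $i$. If not, then for each $\mathbf x$ we keep, among the $\mathbf x$-blocks of the $m$ tests, one that accepts $\zeta_\pi$ least often. The resulting common test accepts each $\rho_{i,\pi}$ no more often than before, and rejects $\rho(j)$ with probability at most $m\epsilon_{j,\pi}$. In all cases,
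$$\sum_{i\in I}\sum_\pi\operatorname{Tr}[(\mathbb 1-P_{i,\pi})\rho(j)]\le\kappa\sum_\pi\epsilon_{j,\pi}.$$

Apply Proposition 2 for each $i\in I$ to get operators $M_{i,r}$. If $r$ is purely quantum then so is every pattern below it, and hence $M_{i,r}$ is independent of $i$. Let $G_I$ have orthonormal basis vectors $|i,r\rangle$, $i\in I$, where those with the same purely quantum $r$ are identified. In particular there is a single vector $|0\rangle$. Put
$$u_{i,\pi}:=\sum_{r\le\pi}\theta^{|r|}|i,r\rangle,\qquad M:=\sum M_{i,r}\otimes\langle i,r|,$$
counting each basis vector once in $M$. Then
$$M(h\otimes u_{i,\pi})=P_{i,\pi}h,\qquad MM^\dagger-\mathbb 1\le W\sum_{i\in I}\sum_\pi(\mathbb 1-P_{i,\pi}).$$

Define $\Pi'_j$ by (4), using this $M$ and the contractions $C_{\boldsymbol\ell}$ of Proposition 4 below. The last step in the proof of Lemma 1 applies, with Proposition 4 in place of (3). It gives
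$$\operatorname{Tr}[\Pi'_j\rho'(j)]\ge1-\kappa W\sum_\pi\epsilon_{j,\pi}-\tfrac52\delta,\qquad\operatorname{Tr}[\Pi'_j\rho'_{i,\pi}]\le\max\Big\{\operatorname{Tr}[P_{i,\pi}\rho_{i,\pi}],\,\frac{2m-1}L\Big\}.$$
Now apply Proposition 3 to $\Pi'_1,\dots,\Pi'_t$. $\square$

**Remark:** Theorem 1 of [1] has $I=[t]$, $\kappa=1$, no assumption on $\sigma$, and the constants listed after Lemma 1. Appendix B shows that a factor of order $t$ is needed, and that the assumption cannot simply be dropped. For $m=1$ there is no assumption and $\kappa=1$. For $k=1$ the assumption is vacuous, since $T$ is always empty.

The term $(2m-1)/L$ loses nothing against Sen's $\gamma$. If $t\gamma\le1$, then $(2m-1)/L\le2t\gamma^2/36\le\gamma$. If $t\gamma>1$, then $\hat\Pi=(1-\alpha)\mathbb 1$ already meets his bounds.

It remains to state the analogue of (3) that was used above.

**Proposition 4.** *There are contractions $C_{\boldsymbol\ell}:F\to G_I$ with $C_{\boldsymbol\ell}|0\rangle=|0\rangle$ such that, for all $i\in I$ and all $\pi$,*
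$$\mathbf E\|C_{\boldsymbol\ell}\,g_{\ell(i),\pi}-u_{i,\pi}\|^2\le s^2(2m-1)/L.$$
*The expectation is over $\boldsymbol\ell$ and the redrawn labels.*

**Proof:** See Appendix A. $\square$

## 5 Conclusion and open problems

Once the negative hypotheses carry linearly independent tilts, their tests can be interpolated by one linear map, and a projector can be read off from that map. With product ancillas, the smoothing estimate reduces to the probability $1/L$ that two independent labels agree.

Two quantitative questions remain. When the distributions $q_{i,\pi}$ are unrelated, we do not know whether the best factor in Theorem 1 has order $t$, order $t^2$, or lies in between. We also do not know whether another perturbation could reduce the power $\delta^{-2k}$.

## Appendix A. Proof of Proposition 4

Each basis vector $b$ of $F$ has a unique pattern $r$. Let $C_{\boldsymbol\ell}b:=|i',r\rangle$, where $i'$ is the least element of $I$ with $b=|r,\ell(i')\rangle$. If there is no such element, let $C_{\boldsymbol\ell}b:=0$. The surviving basis vectors have distinct images, so $C_{\boldsymbol\ell}$ is a contraction. It fixes $|0\rangle$.

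Expand $g_{\ell(i),\pi}=\sum_r\theta^{|r|}b_r$. Here $r$ runs over the patterns that are empty on $T$, and $b_r$ is a random basis vector with pattern $r$. Then
$$C_{\boldsymbol\ell}\,g_{\ell(i),\pi}-u_{i,\pi}=\sum_{r\ne0}\theta^{|r|}e_r,$$
where the $e_r$ are mutually orthogonal and fall into two cases.

- If $r\not\le\pi$, then $e_r=C_{\boldsymbol\ell}b_r$. The vector $b_r$ contains a redrawn label, and it survives only if that label equals one of $m$ given labels. So $\mathbf E\|e_r\|^2\le m/L$.
- If $r\le\pi$, then $b_r=|r,\ell(i)\rangle$ and $e_r=C_{\boldsymbol\ell}b_r-|i,r\rangle$. This vanishes if $r$ is purely quantum. Otherwise fix $v\in[c]$ occurring in $r$. Then $e_r\ne0$ requires $\ell(i')_v=\ell(i)_v$ for some $i'\in I\setminus\{i\}$. So $\mathbf E\|e_r\|^2\le2(m-1)/L$.

Both bounds are at most $(2m-1)/L$, and $\sum_{r\ne0}\theta^{2|r|}\le s^2$. $\square$

## Appendix B. Counterexamples to the printed general case

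Take $\alpha=1/10$, $\delta=1/100$, $c+k=3$, and all $\epsilon_{j,\pi}$ equal to $\epsilon$. Then [1, Theorem 1] asserts that some states $\rho'_{x,\ell}$ and some $\hat\Pi$ satisfy, for every $i\in[t]$ and every $\pi$,

- (a) $\|\rho'(i)-\rho(i)\otimes\nu\|_1\le0.06$;
- (b) $\operatorname{Tr}[\hat\Pi\rho'(i)]\ge0.84-K\epsilon$, for an absolute constant $K$;
- (c) $\operatorname{Tr}[\hat\Pi\rho'_{i,\pi}]\le9\sum_j\max\{2^{-D_H^\epsilon(\rho(j)\|\rho_{i,\pi})},\gamma\}$.

Here $\gamma\to0$ as $L\to\infty$. The arguments below allow arbitrary $\rho'_{x,\ell}$, with or without the extra tensor factors of [1].

### B.1 The constant must grow at least linearly in $t$

Let $c=2$, $k=1$, $\mathcal X=[d]$ with $d\ge100$, $t=10^4d$ and $\epsilon=1/d$. Let $p$ be uniform on $[d]\times[100]$, and let $\rho_x:=|x\rangle\langle x|$. All $p_i$ and $q_{i,\pi}$ equal $p^{\otimes t}$, and the $p_{[c]\setminus S}$ are marginals of $p$.

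Let $\pi$ have one block, consisting of the first classical coordinate and the quantum register $A$. Under $\rho(j)$, the register $A$ holds $x(j)$. Under $\rho_{i,\pi}$, it holds $x(i)_1$ and a fresh element of $[100]$.

For $j\ne i$, the test "the first symbol of $A$ differs from $x(i)_1$" accepts $\rho(j)$ with probability $1-\epsilon$, and never accepts $\rho_{i,\pi}$. For $j=i$, the test "$A$ holds $x(i)$" always accepts $\rho(i)$, and accepts $\rho_{i,\pi}$ with probability $1/100$. For large $L$, (c) therefore gives $\operatorname{Tr}[\hat\Pi\rho'_{i,\pi}]\le0.1$ for all $i$.

On the other hand, the two families have nearly the same average. The empirical distribution of $t$ uniform samples from $N$ points has expected $\ell_1$-distance at most $\sqrt{N/t}$ from uniform, since each frequency has variance at most $1/(Nt)$. Comparing both averages with $p^{\otimes t}\otimes p$ gives
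$$\Big\|\frac1t\sum_i\rho(i)-\frac1t\sum_i\rho_{i,\pi}\Big\|_1\le\sqrt{100d/t}+\sqrt{d/t}=0.11.$$
Redrawing $x(i)_2$ and its label is a channel that maps $\rho'(i)$ to $\rho'_{i,\pi}$, and $\rho(i)\otimes\nu$ to $\rho_{i,\pi}\otimes\nu$. By (a), the primed averages are therefore within $0.11+2(0.06)=0.23$ of each other.

Hence some $i$ has $\operatorname{Tr}[\hat\Pi\rho'(i)]\le0.22$. Now (b) forces $K\ge0.62\,d=\Omega(t)$, which fails for large $d$.

### B.2 The assumption on $\sigma$ cannot be dropped

This example adapts the two nearly parallel lines from the introduction of [1]. Let $c=1$, $k=t=2$, $\mathcal X=\{0,1\}$ and $\mathcal H=\mathbb C^2$, with all distributions uniform. Let $\rho_x:=|11\rangle\langle11|$ for both $x$. Let $\pi$ have one block, consisting of $A_1$ alone, and let $\sigma_{x,\pi}$ be the pure state
$$\sqrt{1-\epsilon}\,|0\rangle+(-1)^x\sqrt\epsilon\,|1\rangle$$
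of $A_2$.

The test $\mathbb 1-\sigma_{x(i),\pi}$ on $A_2$ accepts each $\rho(j)$ with probability $1-\epsilon$, and never accepts $\rho_{i,\pi}$. So (c) gives $\operatorname{Tr}[\hat\Pi\rho'_{i,\pi}]\le18\gamma$.

Let $\xi$ be obtained from $\rho'_{i,\pi}$ by replacing $\sigma_{x(i),\pi}$ with $|1\rangle\langle1|$. It does not depend on $i$. The event $x(1)\ne x(2)$ has probability $\frac12$, and on it $\sigma_{x(1),\pi}+\sigma_{x(2),\pi}\ge2\epsilon|1\rangle\langle1|$. Hence
$$\operatorname{Tr}[\hat\Pi\xi]\le\tfrac12+\frac1{2\epsilon}\operatorname{Tr}[\hat\Pi(\rho'_{1,\pi}+\rho'_{2,\pi})]\le\tfrac12+\frac{18\gamma}\epsilon.$$

Consider the channel that keeps $A''_1$ and its label, and resets everything else to its state in $\rho(1)\otimes\nu$. It fixes $\rho(1)\otimes\nu$ and maps $\rho'(1)$ to $\xi$. By (a), $\|\xi-\rho'(1)\|_1\le0.12$, so
$$\operatorname{Tr}[\hat\Pi\rho'(1)]\le0.56+18\gamma/\epsilon.$$
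Taking $\epsilon$ small and then $L$ large contradicts (b), whatever the value of $K$.
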